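\documentclass[twoside,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\renewcommand{\hat}{\widehat}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}

\title{Surrogate Regret Bounds for Bipartite Ranking\\ via Linearity of the Ranking Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scoring functions for bipartite ranking are often trained with an ordinary binary loss, such as the logistic loss, and then judged by the area under their ROC curve. Agarwal (2012) justified this practice by bounding the ranking regret in terms of the square root of the regret under any strongly proper composite loss. Her proof combines an exact formula for the ranking regret with a case analysis of mis-ranked pairs. In this paper, we give a proof that needs neither. It uses the fact that the ranking error, for a fixed class prior, is affine in the class probability function, and it consists of one identity followed by three inequalities. The optimal ranking is never identified, ties need no separate treatment, and the constant improves by a factor of $\sqrt2$. Refining one of the three inequalities raises the improvement to $\sqrt3$, which we show is the best possible.
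\end{abstract}

%========== SECTION 1 ===========
\section{Introduction}
\label{sec:intro}

Bipartite ranking asks for a scoring function that places positive instances above negative ones. Its error is defined on pairs of examples, whereas methods such as logistic regression and AdaBoost minimize a loss defined on single examples. A surrogate regret bound connects the two, by showing that a function which is nearly optimal for the loss is also nearly optimal for ranking.

Kot{\l}owski et al.\ \cite{Kotlowski+11} obtained such bounds for class-balanced forms of the exponential and logistic losses. Agarwal \cite{Agarwal12} then removed the balancing and covered a whole family of losses at once. Her main theorem (Theorem 13 of the arXiv version) states that every $\lambda$-strongly proper composite loss $\ell$ satisfies
\begin{equation}
\reg_D^{\rank}[f] ~\leq~ \frac{\sqrt2}{p(1-p)\sqrt\lambda}\,\sqrt{\reg_D^\ell[f]}
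\label{eqn:agarwal}
\end{equation}
for all distributions $D$ and functions $f$, where $p$ is the probability of a positive label.

In this paper, we prove Eq.~(\ref{eqn:agarwal}) directly from the definitions, under the same hypotheses and with a smaller constant. The existing proof finds the optimal ranking and examines the pairs on which $f$ departs from it. We instead compare $f$ with an arbitrary competitor. Up to normalization, the difference between their ranking errors is linear in the class probability function. We split that function into the probability estimate encoded by $f$ and a residual. The estimate can only favor $f$, since $f$ orders it perfectly, and the residual is exactly the quantity that strong properness controls.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:related} describes the existing proof and the origins of the ideas we use. Section~\ref{sec:bounds} contains the new proof in full. Section~\ref{sec:tighter}, which is not needed for Eq.~(\ref{eqn:agarwal}), determines the optimal constant. Section~\ref{sec:concl} closes with some questions.

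%========== SECTION 2 ===========
\section{Formal Setup and Preliminaries}
\label{sec:setup}

We work in the setting of \cite{Agarwal12}. This section contains definitions only. All functions are taken to be measurable, $\R^*=[-\infty,\infty]$, and $0\cdot\infty=0$.

\subsection{Bipartite Ranking}

Let $(X,Y)$ and $(X',Y')$ be independent draws from a distribution $D$ on $\X\times\{\pm1\}$. Write $\eta(x)=\P(Y=1\mid X=x)$ and $p=\P(Y=1)\in(0,1)$. The \emph{ranking error} of $f:\X\to\R^*$ is
\begin{equation}
\er_D^{\rank}[f] ~=~
\E\Big[\1\big((Y-Y')(f(X)-f(X'))<0\big)+\tfrac12\,\1\big(f(X)=f(X')\big) ~\Big|~ Y\neq Y'\Big]\,,
\label{eqn:rank-error}
\end{equation}
where two equal infinite scores count as a tie. The \emph{ranking regret} of $f$ is
\[
\reg_D^{\rank}[f] ~=~ \er_D^{\rank}[f]-\inf_{g:\X\to\R^*}\er_D^{\rank}[g]\,.
\]

\subsection{Loss Functions and Regret}

Let $\hat\Y\subseteq\R^*$, and let $\ell:\{\pm1\}\times\hat\Y\to[0,\infty]$ be a loss. The \emph{$\ell$-error} and \emph{$\ell$-regret} of $f:\X\to\hat\Y$ are
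\[
\er_D^\ell[f]=\E\big[\ell(Y,f(X))\big]\,,
\qquad
\reg_D^\ell[f]=\er_D^\ell[f]-\inf_{g:\X\to\hat\Y}\er_D^\ell[g]\,.
\]
The infimum is understood to be finite, since the regret is otherwise undefined.

\subsection{Strongly Proper Composite Losses}

For $c:\{\pm1\}\times[0,1]\to[0,\infty]$ and $q,t\in[0,1]$, let $L_c(q,t)=q\,c(1,t)+(1-q)\,c(-1,t)$. The loss $c$ is \emph{proper} if $t=q$ minimizes $L_c(q,t)$ for every $q$.

\begin{definition}[\cite{Agarwal12}]
Let $\lambda>0$. A proper loss $c$ is \emph{$\lambda$-strongly proper} if
\begin{equation}
L_c(q,t) ~\geq~ L_c(q,q)+\frac\lambda2\,(q-t)^2 \qquad \forall\, q,t\in[0,1]\,.
\label{eqn:strongly-proper}
\end{equation}
A loss $\ell$ is \emph{$\lambda$-strongly proper composite} if $\ell(y,\hat y)=c(y,\psi^{-1}(\hat y))$ for such a $c$ and a strictly increasing bijection $\psi:[0,1]\to\hat\Y$, called the \emph{link}.
\end{definition}

%========== SECTION 3 ===========
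\section{Related Work}
\label{sec:related}

The results in this section are recalled for comparison and attribution. Our proofs do not rely on them.

\subsection{Proof of Agarwal (2012)}
\label{subsec:agarwal}

The proof in \cite{Agarwal12} has three stages. The first is a formula of Cl\'emen\c{c}on et al.\ \cite{Clemencon+08}, quoted there without proof and adjusted for ties:
\begin{align}
\reg_D^{\rank}[f] ~=~ \frac{1}{2p(1-p)}\,\E\Big[|\eta(X)-\eta(X')|\,\Big(
&\1\big((f(X)-f(X'))(\eta(X)-\eta(X'))<0\big) \nonumber\\
&+\tfrac12\,\1\big(f(X)=f(X')\big)\Big)\Big]\,.
\label{eqn:clv}
\end{align}
To derive it, one expresses the ranking error through $\eta$, finds its minimum, and subtracts this minimum on correctly ranked, mis-ranked and tied pairs. The second stage, credited to \cite{ClemenconRo11} and proved in an appendix of \cite{Agarwal12}, is the plug-in bound
\begin{equation}
\reg_D^{\rank}[\,\hat\eta\,] ~\leq~ \frac{1}{p(1-p)}\,\E\big[|\hat\eta(X)-\eta(X)|\big]
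\qquad \forall\, \hat\eta:\X\to[0,1]\,.
\label{eqn:plugin}
\end{equation}
Here one merges the tied pairs in Eq.~(\ref{eqn:clv}) with the mis-ranked ones, and shows by cases that on each such pair the gap in $\eta$ is at most the sum of the two estimation errors. The third stage applies Jensen's inequality and strong properness.

This is the simplest earlier proof that we know of. The recent treatment of general proper losses by Bao and Takatsu \cite{BaoTa25} reaches bipartite ranking through the same first two stages.

\subsection{Linear Representations and Comparison Arguments}

Both ideas in our proof have precedents. The linear formula for the ranking error, Eq.~(\ref{eqn:linear}) below, is a form of the classical relation between the area under the ROC curve (AUC) and Somers' $D$ (see \cite{Walz+25}); it appears explicitly, for instance, in the appendix of \cite{Kallus25}. Byrne \cite{Byrne15} uses its finite-sample analogue, with the rearrangement inequality, to study when the empirical AUC is a proper scoring function. Discarding the part of a linear criterion that a plug-in rule optimizes exactly is also a standard device. Its closest use is by Cossock and Zhang \cite{CossockZh08}, who bound the regret for discounted cumulative gain by a regression error. Our contribution is to observe that these two ideas make Eqs.~(\ref{eqn:clv}) and (\ref{eqn:plugin}) unnecessary, and that they lead to the optimal constant.

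%========== SECTION 4 ===========
\section{Regret Bounds via Linearity}
\label{sec:bounds}

The following theorem is Eq.~(\ref{eqn:agarwal}) with $\sqrt2$ replaced by $1$.

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
Let $\hat\Y\subseteq\R^*$, $\lambda>0$, and let $\ell:\{\pm1\}\times\hat\Y\to[0,\infty]$ be $\lambda$-strongly proper composite. Then every $f:\X\to\hat\Y$ satisfies
\[
\reg_D^{\rank}[f] ~\leq~ \frac{1}{p(1-p)\sqrt\lambda}\,\sqrt{\reg_D^\ell[f]}\,.
\]
\end{theorem}

\begin{proof}
For any $g:\X\to\R^*$, let $S_g$ be $1$, $0$ or $-1$ according as $g(X)$ is greater than, equal to or less than $g(X')$. On the event $Y\neq Y'$, which has probability $2p(1-p)$, the penalty of $g$ in Eq.~(\ref{eqn:rank-error}) equals $\frac12-\frac14(Y-Y')S_g$. Since $Y-Y'$ vanishes off this event and has conditional mean $2(\eta(X)-\eta(X'))$ given $X,X'$,
\begin{equation}
\er_D^{\rank}[g] ~=~ \frac12-\frac{\E\big[(\eta(X)-\eta(X'))\,S_g\big]}{4p(1-p)}\,.
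\label{eqn:linear}
\end{equation}
Write $\eta=\hat\eta+e$, where $\hat\eta=\psi^{-1}\circ f$ and $\psi$ is the link of $\ell$. Then
\begin{align}
4p(1-p)\big(\er_D^{\rank}[f]-\er_D^{\rank}[g]\big)
&~=~ \E\big[(\eta(X)-\eta(X'))\,(S_g-S_f)\big] \nonumber\\
&~\leq~ \E\big[(e(X)-e(X'))\,(S_g-S_f)\big] \tag{a}\\
&~\leq~ 2\sqrt{2\,\E[e(X)^2]} \tag{b}\\
&~\leq~ 4\sqrt{\reg_D^\ell[f]/\lambda}\,. \tag{c}
\end{align}
Step (a) holds because $S_f$ is the sign of $u=\hat\eta(X)-\hat\eta(X')$, so that $uS_g\leq|u|=uS_f$. Step (b) is the Cauchy--Schwarz inequality, with $|S_g-S_f|\leq2$ and $\E[(e(X)-e(X'))^2]=2\operatorname{Var}e(X)\leq2\,\E[e(X)^2]$. For step (c), averaging Eq.~(\ref{eqn:strongly-proper}) at $q=\eta(X)$, $t=\hat\eta(X)$ gives $\er_D^\ell[f]\geq\er_D^\ell[\psi\circ\eta]+\frac\lambda2\E[e(X)^2]$, so $\reg_D^\ell[f]\geq\frac\lambda2\E[e(X)^2]$. Taking the supremum over $g$ completes the proof.
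\end{proof}

This argument shares its two ends with that of Section~\ref{subsec:agarwal}: both begin by expressing the ranking error through $\eta$, and both finish by bounding a second moment through strong properness. The saving is in everything between. Finding the optimal error, deriving the regret formula, absorbing the ties and analyzing the mis-ranked pairs are all replaced by the inequality $uS_g\leq|u|$. The plug-in bound is not lost either: for $f=\hat\eta$, the right-hand side of (a) is at most $4\,\E|e(X)|$, which gives Eq.~(\ref{eqn:plugin}).

\subsection{Examples}

Table~\ref{tab:constants} lists the resulting bounds for four standard losses, using the values of $\lambda$ computed in \cite{Agarwal12}. Its last column comes from the next section.

\begin{table}[ht]
\caption{Constants $K$ in the bound $\reg_D^{\rank}[f]\leq\frac{K}{p(1-p)}\sqrt{\reg_D^\ell[f]}$.}
\label{tab:constants}
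\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{small}
\begin{tabular}{|l|c|c|c||c|c|c|}
\hline
\textbf{Loss} & $\hat\Y$ & $\ell(y,\hat y)$ & $\lambda$ & Eq.~(\ref{eqn:agarwal}) & Thm.~\ref{thm:main} & Thm.~\ref{thm:sharp}\\
\hline\hline
Exponential & $\R^*$ & $\exp(-y\hat y)$ & $4$ & $1/\sqrt2$ & $1/2$ & $1/\sqrt6$\\
\hline
Logistic & $\R^*$ & $\ln(1+\exp(-y\hat y))$ & $4$ & $1/\sqrt2$ & $1/2$ & $1/\sqrt6$\\
\hline
Squared & $[-1,1]$ & $(1-y\hat y)^2$ & $8$ & $1/2$ & $1/\sqrt8$ & $1/\sqrt{12}$\\
\hline
Canonical spherical & $[-1,1]$ & $1-\frac12\big(\sqrt{2-\hat y^2}+y\hat y\big)$ & $1$ & $\sqrt2$ & $1$ & $\sqrt{2/3}$\\
\hline
\end{tabular}
\end{small}
\end{center}
\end{table}

%========== SECTION 5 ===========
\section{Tighter Bounds via Centered Ranks}
\label{sec:tighter}

Step (b) ignores the fact that comparisons made by a scoring function are transitive. To exploit this, we average over $X'$ before applying Cauchy--Schwarz. Define the \emph{centered rank} of $X$ under $g$ as $R_g=\E[S_g\mid X]$. The next lemma is the classical bound on the variance of a mid-rank (see \cite{Walz+25} and the references there), which we prove to keep the paper self-contained.

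\begin{lemma}
\label{lem:rank}
Every $g:\X\to\R^*$ satisfies $\E[R_g^2]\leq\frac13$.
\end{lemma}

\begin{proof}
Let $X_1,X_2,X_3$ be independent copies of $X$, and let $s_{ij}$ be the value of $S_g$ on the pair $(X_i,X_j)$. Conditioning on $X_1$ gives $\E[R_g^2]=\E[s_{12}s_{13}]$, so by symmetry
\[
3\,\E[R_g^2] ~=~ \E\big[s_{12}s_{13}+s_{21}s_{23}+s_{31}s_{32}\big]\,.
\]
Up to order, the three products are $1,-1,1$ if the scores are distinct, $0,0,1$ if exactly two are equal, and $0,0,0$ if all are equal. Their sum is thus at most $1$.
\end{proof}

\begin{theorem}
\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\reg_D^{\rank}[f] ~\leq~ \frac{\sqrt{2/3}}{p(1-p)\sqrt\lambda}\,\sqrt{\reg_D^\ell[f]}\,.
\]
\end{theorem}

\begin{proof}
Exchanging $X$ and $X'$ changes the signs of $S_f$ and $S_g$. Hence the right-hand side of (a) equals
\[
2\,\E\big[e(X)(S_g-S_f)\big] ~=~ 2\,\E\big[e(X)R_g\big]-2\,\E\big[e(X)R_f\big] ~\leq~ \frac{4}{\sqrt3}\sqrt{\E[e(X)^2]}\,,
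\]
by Cauchy--Schwarz and Lemma~\ref{lem:rank}. This is $\sqrt{2/3}$ times the bound in (b), and the rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

The following example shows that $\sqrt{2/3}$ cannot be lowered for any $p$ or $\lambda$. It uses the uniform distribution, which is also extremal in the related classical inequality $\E|Z-Z'|\leq\frac{2}{\sqrt3}\sqrt{\operatorname{Var}Z}$ for i.i.d.\ $Z,Z'$ \cite{Glasser62}.

\begin{example}[Optimality of the constant]
Fix $p\in(0,1)$ and $\lambda>0$. Take the identity link and the loss
\[
\ell(1,t)=\tfrac\lambda2(1-t)^2\,,\qquad \ell(-1,t)=\tfrac\lambda2\,t^2\,,
\]
for which Eq.~(\ref{eqn:strongly-proper}) is an equality. Let $X$ be uniform on $[-1,1]$, so that $\E[X^2]=\frac13$ and $\E|X-X'|=\frac23$. For $0<\epsilon\leq a=\min(p,1-p)$, set $\eta(x)=p+ax$ and $f(x)=p-\epsilon x$. Then $\P(Y=1)=p$ and $\reg_D^\ell[f]=\frac\lambda6(a+\epsilon)^2$, so the bound of Theorem~\ref{thm:sharp} equals $\frac{a+\epsilon}{3p(1-p)}$. Since $S_f=-S_\eta$, Eq.~(\ref{eqn:linear}) gives
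\[
\reg_D^{\rank}[f] ~\geq~ \er_D^{\rank}[f]-\er_D^{\rank}[\eta]
~=~ \frac{2a\,\E|X-X'|}{4p(1-p)} ~=~ \frac{a}{3p(1-p)}\,.
\]
The ratio of the two bounds tends to $1$ as $\epsilon\to0$.
\end{example}

%========== SECTION 6 ===========
\section{Conclusion and Open Questions}
\label{sec:concl}

The regret bound of \cite{Agarwal12} follows from the linear form of the ranking error in three inequalities, with no description of the optimal ranking or of the mis-ranked pairs. The same argument yields the best constant for the class of $\lambda$-strongly proper composite losses.

Two questions are not settled here. Our extremal example uses a squared loss, and an individual loss such as the logistic loss may admit a better dependence on $p$ when the classes are imbalanced; one would like to know the optimal dependence for each loss. We have also not revisited the low-noise bounds of \cite{Agarwal12,ClemenconRo11}. It is natural to ask whether they can be obtained as simply, by keeping the second moment of $R_g-R_f$ in the proof of Theorem~\ref{thm:sharp}.

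\end{document}
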